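# Integral Probability Boundaries without Strong Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral probability boundary (IPB) gives the largest expectation that a function from a given family can have under one distribution, subject to a budget on its expectation under another. Kulynych and Asoodeh (2026) proved that this curve can be estimated uniformly by solving unconstrained problems on a grid of Lagrange multipliers. Their proof passes through four intermediate curves and strong duality. We give a short direct proof with a slightly better bound: we find two adjacent grid points whose solutions lie on opposite sides of the budget, and average the two solutions. We also reprove their guarantee for the likelihood-ratio estimator without the Dvoretzky–Kiefer–Wolfowitz inequality, and improve its dependence on the likelihood-ratio bound $B$ to $\sqrt B$.

## 1 Introduction

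Many guarantees in machine learning transfer a measurement made under a distribution $Q$ to another distribution $P$. Let $\mathcal F_1$ be the set of measurable functions $\mathcal X\to[0,1]$. If all we know about a metric $f$ is that it lies in a family $\mathcal F\subseteq\mathcal F_1$ and that $\mathbb E_Q[f]\le\alpha$, then the best bound on $\mathbb E_P[f]$ is the following.

**Definition 1.1** (Kulynych and Asoodeh, 2026). The *tight IPB* of $P$ with respect to $Q$ over $\mathcal F$ is
$$g(\alpha)\triangleq\sup\{\mathbb E_P[f]\mid f\in\mathcal F,\ \mathbb E_Q[f]\le\alpha\},\qquad \alpha\in[0,1].$$

To estimate $g$, their Algorithm 2 takes $n_P$ i.i.d. samples from $P$ and $n_Q$ from $Q$, with empirical means $\hat{\mathbb E}_P$ and $\hat{\mathbb E}_Q$, and a grid $\Lambda=\{\lambda_1<\dots<\lambda_k\}\subset[0,\infty)$. For each $\lambda\in\Lambda$, an oracle returns a number $\hat h(\lambda)$ such that
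$$\Big|\hat h(\lambda)-\sup_{f\in\mathcal F}\big(\hat{\mathbb E}_P[f]-\lambda\hat{\mathbb E}_Q[f]\big)\Big|\le\varepsilon_{\rm opt}.\tag{1}$$
The output is the *Lagrangian estimator*
$$\hat g(\alpha)\triangleq\min_{\lambda\in\Lambda}\big[\hat h(\lambda)+\lambda\alpha\big].\tag{2}$$

Their main result, Theorem 4.3, bounds $\sup_\alpha|\hat g(\alpha)-g(\alpha)|$. It is easy to see that $\hat g$ cannot be much below $g$. The work lies in showing that it cannot be much above. We do this by exhibiting a function that meets the budget and whose mean under $P$ is nearly $\hat g(\alpha)$ or more. Our contributions are:

1. We prove their Theorem 4.3 directly from the definition of $g$, using a two-point mixture of the kind used by Jain and Vazirani (2001). The discretization term is never larger than theirs, and is halved when $0\in\Lambda$ (Theorem 3.1).
2. We prove their other finite-sample guarantee, Theorem 4.1, with Hoeffding's lemma as the only concentration tool and with the same constant (Theorem 3.2). A variant of the proof gives the correct order in $B$ (Proposition B.1).
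3. We shorten the tightness argument for their remaining theorem, on best-of-$N$ sampling (Theorem 4.1 below).

The three proofs are independent, and none invokes a result of the source paper.

## 2 Toy Example: Averaging Two Grid Solutions

The mechanism is visible on a two-point space. Let $Q=(\tfrac14,\tfrac34)$, $P=(\tfrac12,\tfrac12)$, $\mathcal F=\mathcal F_1$ and $\Lambda=\{0,1,4\}$, with no sampling or oracle error. The maximizers of $\mathbb E_P[f]-\lambda\mathbb E_Q[f]$ are:

| $\lambda$ | Maximizer $f$ | $\mathbb E_Q[f]$ | $\mathbb E_P[f]$ | $\hat h(\lambda)$ |
|---|---|---|---|---|
| $0$ | $(1,1)$ | $1$ | $1$ | $1$ |
| $1$ | $(1,0)$ | $1/4$ | $1/2$ | $1/4$ |
| $4$ | $(0,0)$ | $0$ | $0$ | $0$ |

At $\alpha=1/12$, the estimate is $\hat g(\alpha)=1/3$. The second row is over budget and the third is under it. Averaging them with weights $\theta=1/3$ and $1-\theta$ meets the budget exactly and gives mean $1/6$ under $P$. The shortfall factors as
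$$\tfrac13-\tfrac16=\theta(1-\theta)\cdot(4-1)\cdot(\tfrac14-0).$$
The first factor is at most $1/4$, the second is the grid spacing, and the third is at most $1$. The same product bounds the shortfall in general.

## 3 Guarantees for IPB Estimators

Throughout, suprema over $\mathcal F$ are assumed measurable, as is customary.

**The Lagrangian estimator for a learnable family.** For $S\in\{P,Q\}$ and $\delta\in(0,1)$, set
$$\mathfrak R_n(S,\mathcal F)\triangleq\mathbb E\Big[\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\Big],\qquad
\varepsilon_S\triangleq2\mathfrak R_{n_S}(S,\mathcal F)+\sqrt{\frac{\log(4/\delta)}{2n_S}},$$
where the $x_i\sim S$ and the uniform signs $\sigma_i$ are all independent. The textbook Rademacher bound (Mohri et al., 2018, Theorem 3.3), applied to both signs and both samples, gives that with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_S[f]-\mathbb E_S[f]\big|\le\varepsilon_S\quad\text{for both }S\in\{P,Q\}.\tag{3}$$
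The original proof also quotes (3). It is our only outside input, and Appendix A.1 recalls its derivation.

**Theorem 3.1.** *Let $\mathcal F\subseteq\mathcal F_1$ be convex with $0\in\mathcal F$. Let $P\ll Q$ with $dP/dQ\le B$ almost surely under $Q$. Let the grid satisfy $\lambda_{\max}\triangleq\lambda_k\ge B$, and let $\eta_\Lambda\triangleq\sup_{\lambda\in[0,\lambda_{\max}]}\min_j|\lambda-\lambda_j|$. Then, with probability at least $1-\delta$,*
$$\sup_{\alpha\in[0,1]}|\hat g(\alpha)-g(\alpha)|\le\varepsilon_P+\lambda_{\max}\varepsilon_Q+\varepsilon_{\rm opt}+\max\{\lambda_1,\eta_\Lambda/2\}.$$

The distance from $0$ to the grid is $\lambda_1$, so $\lambda_1\le\eta_\Lambda$. The last term is therefore at most $\eta_\Lambda$, and replacing it by $\eta_\Lambda$ gives Theorem 4.3 of Kulynych and Asoodeh (2026). Likewise, considering midpoints shows that $\lambda_j-\lambda_{j-1}\le2\eta_\Lambda$.

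*Proof.* Assume (3), and put $\varepsilon\triangleq\varepsilon_P+\lambda_{\max}\varepsilon_Q+\varepsilon_{\rm opt}$. By (1),
$$\Big|\hat h(\lambda)-\sup_{f\in\mathcal F}\big(\mathbb E_P[f]-\lambda\mathbb E_Q[f]\big)\Big|\le\varepsilon\quad\text{for all }\lambda\in\Lambda.\tag{4}$$
Fix $\alpha$. If $f\in\mathcal F$ has $\mathbb E_Q[f]\le\alpha$, then $\mathbb E_P[f]\le\hat h(\lambda)+\lambda\alpha+\varepsilon$ for every $\lambda\in\Lambda$. Hence $g(\alpha)\le\hat g(\alpha)+\varepsilon$.

Conversely, take any $u<\hat g(\alpha)-\varepsilon$. By (2) and (4), for each $j$ there is an $f_j\in\mathcal F$ whose means $p_j\triangleq\mathbb E_P[f_j]$ and $q_j\triangleq\mathbb E_Q[f_j]$ satisfy
$$p_j>u+\lambda_j(q_j-\alpha).\tag{5}$$
Since $\mathbb E_P[f]\le\lambda_k\mathbb E_Q[f]$ for all $f\in\mathcal F$, the zero function attains the supremum in (4) at $\lambda_k$, so we can choose $f_k=0$. There is thus a first index $j$ with $q_j\le\alpha$.

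If $j=1$, then $g(\alpha)\ge p_1>u-\lambda_1$.

Otherwise $q_j\le\alpha<q_{j-1}$. Write $\alpha=q_j+\theta d$, where $d\triangleq q_{j-1}-q_j\le1$ and $\theta\in[0,1)$. The function $\theta f_{j-1}+(1-\theta)f_j$ lies in $\mathcal F$ and has mean $\alpha$ under $Q$. By (5),
$$\begin{aligned}
g(\alpha)\ge\theta p_{j-1}+(1-\theta)p_j
&>u+\theta\,\lambda_{j-1}(1-\theta)d-(1-\theta)\,\lambda_j\theta d\\
&=u-\theta(1-\theta)(\lambda_j-\lambda_{j-1})\,d\ \ge\ u-\eta_\Lambda/2.
\end{aligned}$$
In both cases $g(\alpha)>u-\max\{\lambda_1,\eta_\Lambda/2\}$. Let $u$ increase to $\hat g(\alpha)-\varepsilon$. $\square$

**Comparison with the original proof.** Kulynych and Asoodeh split $\hat g-g$ into five terms, which they control with eight lemmas and propositions. They pass from the grid to the interval $[0,\lambda_{\max}]$ by a Lipschitz estimate, and from there to the half-line by a truncation argument. They then close the duality gap using the concavity of $g$ and the existence of supergradients, treating $\alpha=0$ and $\alpha=1$ separately.

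We share with them the estimate (4), the easy direction, and the observation that $0$ is optimal at $\lambda_{\max}$. The mixture replaces everything else. It uses no multiplier outside the grid, no regularity of $g$ and no theorem of convex analysis, and it covers all $\alpha\in[0,1]$ alike.

**The likelihood-ratio estimator for all bounded functions.** When $L\triangleq dP/dQ$ can be evaluated, their Algorithm 1 draws $n$ i.i.d. points from $Q$ and sorts their ratios $L_1,\dots,L_n$ as $L_{(1)}\ge\dots\ge L_{(n)}$. Let $\tilde g_n$ be the piecewise-linear function with
$$\tilde g_n(m/n)=\frac1n\sum_{i\le m}L_{(i)},\qquad m=0,\dots,n.$$
The output is $\hat g_n\triangleq\tilde g_n/\tilde g_n(1)$, which we read as $0$ if all the $L_i$ vanish.

**Theorem 3.2.** *Let $P\ll Q$ with $L\le B$ almost surely under $Q$, and let $g$ be the tight IPB over $\mathcal F_1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
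$$\sup_{\alpha\in[0,1]}|\hat g_n(\alpha)-g(\alpha)|\le B\sqrt{\frac{2\log(2/\delta)}{n}}.$$

This is their Theorem 4.1, with the constant from their proof. That proof bounds the *largest* error of the empirical tail function of $L$, using the Dvoretzky–Kiefer–Wolfowitz inequality with the sharp constant of Massart (1990). Only the *average* error is needed, and Jensen's inequality reduces the average to a single binomial variable. The proof is in Appendix A.2.

## 4 Application: Best-of-$N$ Sampling

The last theorem of the source paper, its Theorem 5.1, can also be proved by exhibiting a function. Draw $Y_1,\dots,Y_N$ i.i.d. from $Q$, let $\hat Y$ be a draw with the largest reward $r(Y_i)$, and let $P_N$ be the law of $\hat Y$.

**Theorem 4.1.** *Every $f\in\mathcal F_1$ satisfies $\mathbb E_{P_N}[f]\le1-(1-\mathbb E_Q[f])^N$. If there are no ties, i.e., $r(Y_1)$ has no atoms, then equality is attained at every value of $\mathbb E_Q[f]$ in $[0,1]$.*

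*Proof.* Take expectations in $1-f(\hat Y)\ge\prod_i(1-f(Y_i))$. For equality at $\alpha\in(0,1)$, choose $v$ with $Q(r>v)=\alpha$ and set $f=\mathbf 1[r>v]$. Then $f(\hat Y)=0$ exactly when every $f(Y_i)=0$. Constant functions cover $\alpha\in\{0,1\}$. $\square$

The product inequality is the argument in their appendix. The explicit choice of $f$ replaces their computation of $dP_N/dQ$ and its ROC curve.

## 5 Related Work

The estimators and the three original theorems are due to Kulynych and Asoodeh (2026), and we know of no other proof of their Theorem 4.3. The device we apply to it is an old one. Jain and Vazirani (2001) combine solutions at two nearby multipliers to meet the cardinality constraint in $k$-median, and Beutler and Ross (1985) mix two policies to meet a single constraint in a Markov decision process. Interpolating between classifiers also underlies the ROC convex hull (Provost and Fawcett, 2001). Geometrically, our last step compares a chord with two nearly supporting lines, as in the sandwich approximation of convex functions (Burkard et al., 1991; Rote, 1992). Our contribution is to show that this step, applied to the algorithm's own grid, gives the whole guarantee.

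For Theorem 3.2, the minimization formula in Appendix A.2 is the one for conditional value-at-risk (Rockafellar and Uryasev, 2002), and appears in the source paper as Proposition 2.6. Prashanth and Bhat (2019) control such risk estimates through the Wasserstein distance, which is our variable $W$. Using Jensen's inequality on an average of dependent variables goes back to Hoeffding (1963, Section 5). The bound by $W$ and the normalization step both occur in the source proof. Hajek and Kang (2022) study other estimators of the optimal ROC curve from likelihood ratios, and Shi et al. (2026) give confidence bands for that curve under VC assumptions.

## 6 Concluding Remarks

The guarantee for the Lagrangian estimator follows from uniform convergence and one convex combination. Since convexity and the bound on $dP/dQ$ each enter the proof once, we can read off what happens without them.

**Non-convex families.** Replacing $\mathcal F$ by its convex hull changes neither the suprema in (1) nor the Rademacher complexities. For any $\mathcal F\subseteq\mathcal F_1$ containing $0$, Theorem 3.1 therefore holds with $g$ the tight IPB over $\operatorname{conv}(\mathcal F)$.

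**Arbitrary pairs of distributions.** Let $\tau\triangleq\sup_{f\in\mathcal F}(\mathbb E_P[f]-\lambda_{\max}\mathbb E_Q[f])\ge0$. If we take $u<\hat g(\alpha)-\varepsilon-\tau$ in the proof, then $u<\lambda_{\max}\alpha$ by (2) and (4), so $f_k=0$ still satisfies (5). After adding $\tau$ to the bound, Theorem 3.1 thus holds with no assumption relating $P$ and $Q$.

## A Omitted Proofs

### A.1 The Rademacher Bound

We recall the standard derivation of (3). Fix $S$ and a sign, write $n=n_S$, and let $\Phi\triangleq\sup_f\pm(\hat{\mathbb E}_S[f]-\mathbb E_S[f])$. With an independent copy $x_1',\dots,x_n'$ of the sample, Jensen's inequality and the symmetry of each pair $(x_i,x_i')$ give
$$\mathbb E[\Phi]\le\mathbb E\Big[\sup_f\frac1n\sum_i\sigma_i\big(f(x_i)-f(x_i')\big)\Big]\le2\mathfrak R_n(S,\mathcal F).$$
Changing one sample point changes $\Phi$ by at most $1/n$. For any such function of $n$ independent variables, the inequality of McDiarmid (1989) states that $\Pr[\Phi>\mathbb E[\Phi]+t]\le e^{-2nt^2}$ for $t>0$. Hence $\Pr[\Phi>\varepsilon_S]\le\delta/4$. A union bound over the two signs and the two distributions gives (3).

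### A.2 Analysis of the Likelihood-Ratio Estimator

We use Hoeffding's lemma (Hoeffding, 1963): if $X\in[0,1]$, then $\mathbb E[e^{s(X-\mathbb E X)}]\le e^{s^2/8}$ for all real $s$. Define
$$A(t)\triangleq Q(L>t),\qquad A_n(t)\triangleq\frac1n\sum_i\mathbf 1[L_i>t],\qquad W\triangleq\int_0^B|A_n(t)-A(t)|\,dt.$$

*Proof of Theorem 3.2.* For $t\in[0,B]$ and $0\le f\le1$,
$$Lf\le tf+(L-t)_+,\tag{6}$$
with equality if $f=1$ on $\{L>t\}$ and $f=0$ on $\{L<t\}$. Fix $\alpha$. The least $t\ge0$ with $A(t)\le\alpha$ satisfies $Q(L>t)\le\alpha\le Q(L\ge t)$. A suitable constant value on $\{L=t\}$ therefore gives an equality case with $\mathbb E_Q[f]=\alpha$.

On the sample, for $\alpha\in[\frac{m-1}n,\frac mn]$, we have $\tilde g_n(\alpha)=\frac1n\sum_ic_iL_{(i)}$, where $c_i=1$ for $i<m$, $c_m=n\alpha-m+1$, and $c_i=0$ for $i>m$. These weights average to $\alpha$ and form an equality case of (6) at $t=L_{(m)}$. Averaging (6) under $Q$ and over the sample thus gives
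$$g(\alpha)=\min_{t\in[0,B]}\Big[t\alpha+\int_t^BA(v)\,dv\Big],\qquad
\tilde g_n(\alpha)=\min_{t\in[0,B]}\Big[t\alpha+\int_t^BA_n(v)\,dv\Big].$$
Hence $|\tilde g_n-g|\le W$ everywhere. As $g(1)=1$ and $0\le\hat g_n\le1$, we also have $|\hat g_n-\tilde g_n|=\hat g_n\cdot|1-\tilde g_n(1)|\le W$. Therefore
$$\sup_\alpha|\hat g_n(\alpha)-g(\alpha)|\le2W.\tag{7}$$

For each $t$, $A_n(t)$ is an average of $n$ independent indicators with mean $A(t)$. By Jensen's inequality, $e^{|x|}\le e^x+e^{-x}$, and Hoeffding's lemma, every $s>0$ satisfies
$$\mathbb E\big[e^{sW/B}\big]\le\frac1B\int_0^B\mathbb E\big[e^{s|A_n(t)-A(t)|}\big]\,dt\le2e^{s^2/(8n)}.$$
Markov's inequality with $s=4n\rho$ gives $\Pr[W>B\rho]\le2e^{-2n\rho^2}$. Take $\rho=\sqrt{\log(2/\delta)/(2n)}$ and apply (7). $\square$

## B Additional Results

**The order in $B$.** Applying Jensen's inequality with a non-uniform distribution on thresholds improves Theorem 3.2 whenever $B>8$.

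**Proposition B.1.** *In the setting of Theorem 3.2, with probability at least $1-\delta$,*
$$\sup_{\alpha\in[0,1]}|\hat g_n(\alpha)-g(\alpha)|\le4\sqrt{\frac{B\log(2/\delta)}{n}}.$$

*Proof.* Let $\rho\triangleq2\sqrt{B\log(2/\delta)/n}$. Both curves take values in $[0,1]$, so we may assume $\rho\le1$.

Since $\int_0^BA(t)\,dt=\mathbb E_Q[L]=1$, the function $w(t)\triangleq\frac12(A(t)+1/B)$ is a probability density on $[0,B]$. It satisfies $w\ge1/(2B)$ and $w^2\ge A/B$. For fixed $t$, the i.i.d. variables
$$\xi_i(t)\triangleq\frac{\mathbf 1[L_i>t]-A(t)}{w(t)}$$
therefore have mean zero, absolute value at most $2B$, and variance at most $B$.

Put $s=\rho/(2B)$. As $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{\pm s\xi_i(t)}]\le e^{Bs^2}$. Now $nW=\int_0^Bw(t)\,|\sum_i\xi_i(t)|\,dt$, so Jensen's inequality gives $\mathbb E[e^{snW}]\le2e^{nBs^2}$. By Markov's inequality,
$$\Pr[W>\rho]\le2e^{nBs^2-ns\rho}=2e^{-n\rho^2/(4B)}=\delta.$$
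The claim follows from (7). $\square$

**Remark B.2.** The order $\sqrt B$ cannot be improved for this estimator. Fix $B>1$, and let $L=B$ with $Q$-probability $1/B$ and $L=0$ otherwise, so that $g(1/B)=1$. If $K\ge1$ of the sampled ratios equal $B$, then $\hat g_n(1/B)=\min\{1,n/(BK)\}$. By the central limit theorem, $\sqrt n\,\big(g(1/B)-\hat g_n(1/B)\big)$ converges in distribution to $\sqrt{B-1}\,Z_+$, where $Z$ is standard normal.
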